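# A Short Proof of Converse Duality and Finite Decomposition for the Minimum Covering Sphere Problem

Claude

*Autonomous unpublished manuscript*

For a finite set of points in $E^n$, Elzinga and Hearn showed that every solution of a certain quadratic program yields the minimum covering sphere. They also showed that this program can be solved through finitely many exactly solved subproblems on $n+2$ points. Both results are derived here from one observation: moving a little weight to an uncovered point increases the variance. No multipliers, derivatives, separation theorem or minimax theorem are needed, and the points need not be in general position.

## 1. Historical Sketch and Applications

The problem goes back to Sylvester [9]. In location theory it asks for the site whose farthest customer is as near as possible. Elzinga and Hearn [2] reduced its Wolfe dual [11] to a quadratic program, proved converse duality, and deduced that a decomposition algorithm is finite. These are their Theorems 1–3, which we prove in full under the same numbers.

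The earlier proofs of duality known to us take one of three routes.

- The original paper and the treatments in [6, §8.7] and [12] use the Kuhn–Tucker conditions.
- Lim and McCann [5], who allow compact sets, use convex duality or a minimax theorem.
- Audenaert [1], in the plane, and Giliberti, Hajiaghayi and Monemizadeh [3, §2] first show that the optimal center lies in the convex hull of the contact points. In [3] this is done by projecting the center onto that hull, moving it, and estimating the contact points and the other points separately.

The proof below replaces these steps by Lemma 2, which is a comparison of two averages. The same lemma makes the algorithm finite. Existence and uniqueness of the sphere come out as conclusions, whereas [2] needs them beforehand.

The ingredients are not new. Identity (2) is the classical parallel axis theorem. The mixing argument of Lemma 2 is adapted from the standard proof of Kemperman's saddle point theorem for channel capacity [4], as presented in [8, Chapter 4]. The analogy between capacity and covering spheres is also exploited in [7]. Lemma 3 is Carathéodory's elimination step, and termination by strict ascent is the pattern of [2] and of simplicial decomposition [10].

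The closest calculation is Yıldırım's [12]. He evaluates the objective exactly along the segment used in Lemma 2, in order to analyze a Frank–Wolfe method, and his formula also implies that lemma. Our saving over that calculation is modest, since we only avoid the evaluation. The main saving comes from basing the whole theory on this one step.

## 2. Primal Problem

Let $a_1,\dots,a_m\in E^n$ be given, with $m\ge1$ and repetitions allowed. A sphere is written $(s,x)$, where $x$ is its center and $s$ its squared radius. It *covers* $a_i$ if $|a_i-x|^2\le s$. The primal problem is

$$\min_{(s,x)} s\quad\text{subject to}\quad |a_i-x|^2\le s,\qquad i=1,\dots,m. \tag{1}$$

Let $V$ be the set of weight vectors $v\ge0$ with $\sum_i v_i=1$. The *sphere of $v$* is $(s(v),x(v))$, where

$$x(v)=\sum_i v_ia_i,\qquad s(v)=\sum_i v_i|a_i-x(v)|^2$$

are the mean and the variance. For every $y\in E^n$,

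$$\sum_i v_i|a_i-y|^2=s(v)+|x(v)-y|^2. \tag{2}$$

To see this, write $a_i-y=(a_i-x(v))+(x(v)-y)$ and square. The cross terms sum to zero.

**Lemma 1.** *If the sphere of some $v\in V$ covers all the points, it is the unique solution of (1).*

*Proof.* If $(s,y)$ covers all the points, the left side of (2) is at most $s$. Hence $s\ge s(v)$, with equality only if $y=x(v)$. ∎

## 3. Dual Problem

The Wolfe dual of (1) is

$$\max_{(s,x,v)}\ s+\sum_i v_i\big(|a_i-x|^2-s\big)\quad\text{subject to}\quad v\in V,\quad \sum_i v_i(a_i-x)=0. \tag{3}$$

Let $A$ be the matrix with columns $a_i$. The *QP dual* is the concave quadratic program

$$\max_{v\in V}\ \sum_i v_i|a_i|^2-v^tA^tAv. \tag{4}$$

**Theorem 1.** *Problems (3) and (4) are equivalent, with $x=x(v)$, and both objectives equal $s(v)$.*

*Proof.* The constraints of (3) say that $v\in V$ and $x=x(v)$. The variable $s$ then cancels from the objective, leaving $s(v)$. By (2) with $y=0$, this is also the objective of (4). ∎

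Since (3) leaves $s$ undetermined, we set $s=s(v)$, as in [2]. Let $e_k$ denote the $k$th unit vector.

**Lemma 2.** *If the sphere of $v\in V$ does not cover $a_k$, then $w=(1-\theta)v+\theta e_k$ satisfies $s(w)>s(v)$ for some $\theta\in(0,1)$.*

*Proof.* The mean of $w$ is $z=(1-\theta)x(v)+\theta a_k$. Take $\theta>0$ so small that we still have $|a_k-z|^2>s(v)$. By definition,

$$s(w)=(1-\theta)\sum_i v_i|a_i-z|^2+\theta\,|a_k-z|^2 .$$

The sum is at least $s(v)$ by (2), and $|a_k-z|^2$ exceeds $s(v)$. So $s(w)>s(v)$. ∎

Converse duality follows at once.

**Theorem 2.** *The QP dual has a solution. For every solution $v^*$, the sphere $(s(v^*),x(v^*))$ is the unique solution of the primal problem.*

*Proof.* The continuous function $s(v)$ attains its maximum on the compact set $V$. The sphere of any maximizer covers all the points by Lemma 2, so Lemma 1 applies. ∎

## 4. Decomposition Algorithm

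For a nonempty set $J$ of indices, *subproblem $J$* is (4) with the added condition $v_i=0$ for $i\notin J$. It is the QP dual for the points indexed by $J$. We call $\{i:v_i>0\}$ the *support* of $v$.

**Lemma 3.** *Every subproblem has a solution whose support indexes affinely independent points, and so has at most $n+1$ elements.*

*Proof.* Take a solution $v$ of smallest support. If its points are affinely dependent, there is an $h\ne0$, vanishing off the support, with

$$\sum_i h_i=0,\qquad \sum_i h_ia_i=0. \tag{5}$$

Along $v+\theta h$ the mean is fixed, so the objective of (4) changes by $\theta\sum_i h_i|a_i|^2$. Choose the sign of $h$ to make this sum nonnegative. Some $h_i$ is negative, so we can increase $\theta$ from zero until a positive weight first vanishes. This gives a solution of smaller support, a contradiction. ∎

If $m\le n+2$ there is nothing to decompose. Otherwise the algorithm of [2] runs as follows.

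1. Choose any set $J$ of $n+2$ indices.
2. Find a solution $v$ of subproblem $J$ with $v_j=0$ for some $j\in J$. One exists by Lemma 3.
3. If the sphere of $v$ covers all $m$ points, stop. Otherwise choose any uncovered point $a_k$, replace $j$ by $k$ in $J$, and return to step 2.

In step 3 we have $k\notin J$, by Theorem 2 applied to the subproblem. Thus $J$ always has $n+2$ elements.

**Theorem 3.** *Whatever choices are made, the algorithm stops after at most $\binom{m}{n+2}$ subproblems, and its last sphere is the minimum covering sphere.*

*Proof.* Since $v_j=0$, the vector $w$ of Lemma 2 is feasible for the next subproblem. The optimal value therefore increases strictly at each exchange, and no set $J$ can recur. When the algorithm stops, Lemma 1 applies. ∎

## 5. Computational Aspects

Theorem 3 allows any exact method in step 2. In particular it covers the Simplex method used in [2], which ends at an optimal basic solution of a linear system. In that system the column of $v_i$ has entries $1$ and $-2a_l^ta_i$ for $l\in J$. Any $n+2$ points admit a nonzero solution $h$ of (5), and $h$ is a linear dependence among these columns. Hence some $v_j$ is nonbasic and equals zero, as step 2 requires.

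We need not rely on the theory of that method to know that step 2 is finite. Let $v$ be the solution in Lemma 3, and let $K$ be its support. By Theorem 2 the numbers $|a_i-x(v)|^2$, $i\in K$, are at most their weighted average $s(v)$, so they are all equal. Thus, for some scalar $c$, the weights solve the linear system

$$\sum_{i\in K}v_i=1,\qquad |a_l|^2-2a_l^t\sum_{i\in K}v_ia_i=c\quad(l\in K). \tag{6}$$

This solution $(v,c)$ is unique. Indeed, let $h$ be the difference of the weights in two solutions, and put $g=\sum_{i\in K}h_ia_i$. Then $\sum_{i\in K}h_i=0$, and $a_l^tg$ is the same for all $l\in K$. Therefore $|g|^2=\sum_{l\in K}h_la_l^tg=0$, and affine independence gives $h=0$.

It is thus enough to examine (6) for each nonempty proper subset $K$ of $J$. Among the systems with a unique solution and nonnegative weights, keep one with the largest $s(v)$. Enumeration of this kind is standard; compare [3, Lemma 2.1]. It is slow for large $n$, but it is finite, and it stores only $O(n^2)$ numbers besides the input, regardless of $m$.

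## 6. Example

Take the five points used in [2]:

$$a_1=(1,0),\quad a_2=(4,0),\quad a_3=(2,0),\quad a_4=(2,1),\quad a_5=(3,2).$$

The weights $v=(\tfrac12,\tfrac12,0,0,0)$ have $x(v)=(\tfrac52,0)$ and $s(v)=\tfrac94$. Their sphere covers the first four points, so $v$ solves that subproblem by Lemma 1 and Theorem 2. It misses $a_5$.

In Lemma 2 we may take $\theta=\tfrac14$, since then $|a_5-z|^2=\tfrac{153}{64}>\tfrac94$. Exchanging $a_4$ for $a_5$ must therefore raise the optimal value. The new solution is $(\tfrac5{12},\tfrac13,0,0,\tfrac14)$, with center $(\tfrac52,\tfrac12)$ and squared radius $\tfrac52$. This sphere covers all five points, and the algorithm stops.

## 7. Conclusions

The sphere of a weight vector either covers the points and is the minimum covering sphere, or misses a point that can be used to increase the variance. Applied to a maximizer, this alternative gives converse duality. Applied to successive subproblems, it gives finiteness. The dimension enters only in limiting the number of points that must be kept. The tableau update of [2, Theorem 4] is not needed for these results and is not treated here, and we make no claim of running time linear in $m$.
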